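# Experimental Design For Posterior-Weighted Error Measures Without Knowledge Of The Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract.** A surrogate for an expensive likelihood is best trained at points chosen according to the posterior, but the posterior is what the surrogate is built to compute. We prove that this circularity costs only logarithmic factors. Let the negative log-likelihood have norm at most $B$ in a reproducing kernel Hilbert space. Consider an oracle that knows the posterior and may use arbitrary linear measurements, and let $n$ be the number it needs to guarantee Hellinger accuracy $\varepsilon$ against perturbations of norm $O(B)$. We construct a randomized strategy, knowing neither the posterior nor $n$, that reaches this accuracy from $\lceil\log_2B\rceil+2$ batches of $O(n\log^4(nB/\varepsilon))$ likelihood evaluations. This holds for every bounded kernel, every prior and every individual likelihood, in any dimension and with universal constants. We also show that the number of batches is optimal up to a factor $\log\log B$.

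## 1 Introduction

Bayesian calibration of a scientific model typically calls for far more model runs than can be afforded. The usual remedy is to run the model at a small set of training points, fit a surrogate such as a Gaussian process emulator, and compute the posterior from the surrogate. The cost is then the number of training points, and the main decision is where to put them.

Helin, Stuart, Teckentrup and Zygalakis [11] bound the error in the posterior by the error of the surrogate in a norm weighted by the *true posterior*. They conclude that the training points should be chosen using the posterior, and observe that this advice is circular. In practice the circle is broken by sequential design [21] or by the calibrate-emulate-sample method [5]. A theory for posterior-adapted designs was asked for in [22] and [5]. The underlying question is how many more model runs are needed because the posterior is not known in advance.

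This paper answers that question up to logarithmic factors. We compare with an oracle that is given the likelihood and selects the best measurements for it. A single strategy, using only evaluations of the likelihood, matches this oracle on every problem. No smoothness, convexity, unimodality or warm start is assumed. The model evidence and the dimension do not enter the comparison, and the norm of the log-likelihood, which enters the constants of [11] exponentially, contributes only logarithms to the overhead.

Section 2 defines the oracle and states the main results, Theorems 1 and 2. Section 3 describes the strategy and its main tool, Theorem 3, which concerns emulation with exponentially small exceptional sets. Section 4 gives two examples that explain the form of the results. All proofs are in the appendix.

## 2 Bayesian Inverse Problems and Oracle Designs

Subsection 2.1 fixes the setting and the cost model. Subsection 2.2 introduces the benchmark and relates it to Gaussian process regression. Subsection 2.3 contains the main results and a comparison with earlier work.

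### 2.1 Set-up

Let $\mu_0$ be a prior on a measurable space $U$. Let $k$ be a measurable covariance kernel with $k(u,u)\le1$, whose reproducing kernel Hilbert space (RKHS) $(H,\|\cdot\|)$ is separable. Thus $|f(u)|\le\|f\|$ for $f\in H$. We write $\mu(f)=\int f\,d\mu$ and define

$$
\frac{d\mu_f}{d\mu_0}=\frac{e^{-f}}{Z_f},\qquad Z_f=\mu_0(e^{-f}).
$$

The posterior is $\mu^y=\mu_\Phi$, where the negative log-likelihood $\Phi\in H$ satisfies a known bound $\|\Phi\|\le B$. Small observational noise corresponds to large $B$. Errors are measured in the Hellinger distance,

$$
d_{\rm Hell}(\mu,\mu')^2=\frac12\int\big(\sqrt{d\mu}-\sqrt{d\mu'}\big)^2=1-\int\sqrt{d\mu\,d\mu'}.
$$

A *design strategy with $r$ batches* knows $U$, $\mu_0$, $k$ and $B$. In each of at most $r$ rounds it selects finitely many points, using earlier values and random numbers, and receives the values of $\Phi$ there. It then returns a surrogate $\widehat\Phi\in H$. The runs in one batch can be made in parallel. We count evaluations of $\Phi$ and no other computation.

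### 2.2 The Oracle Benchmark

**Definition 1.** The *oracle design size* $n(\Phi,R,\varepsilon)$ is the least integer $n\ge1$ for which there is a closed subspace $W\subseteq H$ of codimension at most $n$ with

$$
d_{\rm Hell}(\mu_{\Phi+g},\mu_\Phi)\le\varepsilon\qquad\text{for all }g\in W\text{ with }\|g\|\le R. \tag{1}
$$

Here $W$ is the set of perturbations left undetected by $n$ linear measurements. These may be values, derivatives, posterior averages or any other continuous functionals, and they are chosen with full knowledge of $\Phi$. In the language of approximation theory, $n(\Phi,R,\cdot)$ inverts the local Gelfand widths of the map $f\mapsto\mu_f$ at $\Phi$.

**Proposition 1.** *Let $\Phi\in H$.*

*(i) Suppose that a deterministic method, using adaptively chosen continuous linear functionals, approximates $\mu_f$ to accuracy $\varepsilon/2$ whenever $\|f-\Phi\|\le R$. If it makes $N\ge1$ measurements on input $\Phi$, then $n(\Phi,R,\varepsilon)\le N$.*

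*(ii) Let $k_N$ be the predictive covariance of Gaussian process regression on any $N\ge1$ training points. Then $n(\Phi,R,\varepsilon)\le N$ whenever*

$$
\Big\|\exp\Big(\tfrac R2\,k_N^{1/2}(\cdot,\cdot)\Big)-1\Big\|_{L^2(\mu^y)}\le\varepsilon. \tag{2}
$$

*(iii) If (1) holds with $\varepsilon\le1/4$, then $\mu^y(\cosh g-1)\le8\varepsilon^2$ for all $g\in W$ with $\|g\|\le R$ and $\mu^y(g)=0$.*

By (i), the benchmark is a lower bound, at each individual $\Phi$, for every deterministic sequential method, even one tuned to that $\Phi$. By (ii), it also covers designs built from the true posterior. To first order, the left side of (2) is $\frac R2\|k_N^{1/2}\|_{L^2(\mu^y)}$, the weighted error measure of [11].

### 2.3 Matching the Oracle

**Theorem 1 (Oracle inequality for design).** *There are universal constants $C_{\rm Thm1},C'_{\rm Thm1}\ge1$ with the following property. For all $U,\mu_0,k$ as above, $B\ge1$, $0<\varepsilon\le1/8$ and $0<\delta\le1/2$, there is a design strategy with*

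$$
J=\lceil\log_2B\rceil+2
$$

*batches such that, for every $\Phi$ with $\|\Phi\|\le B$, with probability at least $1-\delta$:*

*(i) $d_{\rm Hell}(\mu_{\widehat\Phi},\mu^y)\le\varepsilon$;*

*(ii) each batch contains at most*

$$
C'_{\rm Thm1}\,n\,\log^4\!\Big(\frac{nB}{\varepsilon\delta}\Big)
$$

*points, where $n=n(\Phi,C_{\rm Thm1}B,\varepsilon)$.*

The strategy is not told $n$. It is accurate on the whole ball, and its cost adapts to the likelihood it meets. Proposition 1 gives the following consequence.

**Corollary 1.** *In Theorem 1, $n$ may be replaced by the size of any nonempty training set satisfying (2) with $R=C_{\rm Thm1}B$. It may also be replaced by the number $N\ge1$ of linear measurements made at $\Phi$ by any deterministic method that has accuracy $\varepsilon/2$ on the ball of radius $(C_{\rm Thm1}+1)B$.*

One might hope that a fixed number of calibration batches, followed by one emulation batch, would suffice. The next result rules this out.

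**Theorem 2 (Lower bound on the number of batches).** *There is a universal constant $C_{\rm Thm2}$ with the following property. For every integer $T\ge2$ there are $U,\mu_0,k$, a bound $B\ge2^T$ with $\log B\le C_{\rm Thm2}T\log T$, and a family of functions $\Phi$ of norm at most $B$, such that:*

*(i) $n(\Phi,C_{\rm Thm1}B,1/8)\le T^2$ for every member, and point evaluations attain this bound;*

*(ii) if a strategy with $r$ batches has, for every member, probability at least $1/2$ of reaching accuracy $1/8$ with at most $N\ge1$ evaluations, then*

$$
N\ge\frac{T^{\lfloor T/(r+1)\rfloor}}{2(r+1)}.
$$

Hence any strategy whose cost is polynomial in $n$ and $\log B$ needs $\Omega(\log B/\log\log B)$ batches. With a fixed number of batches, and in particular with a design based only on the prior, the cost on this family is a power of $B$. The cost in Theorem 1 is a power of $\log B$.

**Remark 1 (Scope).** Theorem 1 concerns the number of model runs. The computations between batches are not efficient as described, and the constants are not optimized. The surrogate is a finite kernel expansion, but in general not the Gaussian process predictive mean. Proposition 1(i) is a lower bound for deterministic methods, and we do not claim it for randomized ones. $\blacksquare$

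**Remark 2 (Forward models).** Suppose that $\Phi=\frac12\|y-\mathcal G\|_\Gamma^2$, where the components of $\mathcal G$ lie in $H$. Then $\Phi$ lies in the RKHS of $(1+k)^2/4$ [1], and Theorem 1 applies with that kernel. We leave open the comparison with an oracle that emulates $\mathcal G$ itself. $\blacksquare$

We close this section with earlier work; see [18] for a survey. Convergence guarantees for adaptive rules are proved in [13, 14, 17], and minimax rates over smoothness classes in [12]. To our knowledge, none of these works compares a rule with the best design for the given likelihood. A comparison of that kind is known for Lipschitz optimization [2].

When the weight is *known*, random function values are essentially as good as arbitrary linear measurements for $L^2$ approximation [23, 15]. Greedy points play a similar role in the uniform norm [6]. Neither result suffices here. An $L^2$ estimate under a provisional posterior says little about regions which that posterior wrongly neglects, and a uniform estimate gives up the benefit of weighting.

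## 3 Emulation in Weighted Spaces

Subsection 3.1 states the error bounds we need for a known weight. Subsection 3.2 turns them into the strategy of Theorem 1, and subsection 3.3 gives the ingredients of the emulator. Throughout this section $U$ is finite and $\mu_0$ has full support. No bound depends on the size of $U$, and the appendix reduces the general case to this one.

### 3.1 Error Bounds for a Known Weight

Proposition 1(iii) shows that the oracle controls exponential moments of the undetected perturbations. The next theorem transfers this control to an emulator built from function values.

**Theorem 3 (Emulation with exponential tails).** *There are universal constants $C_{\rm Thm3},C'_{\rm Thm3}\ge1$ with the following property. Let $\mu$ be a probability measure of full support on a finite set $U$. Let $H$ be a Hilbert space of functions on $U$ with $\max|f|\le M\|f\|$, where $M\ge1$. Let $\tau,\delta\in(0,1/2]$, and suppose that a subspace $W$ of codimension at most $n$, with $n\ge1$, satisfies*

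$$
\mu(\cosh g-1)\le\tau\qquad\text{for all }g\in W\text{ with }\|g\|\le1. \tag{3}
$$

*(i) For each $p\ge1$ there is an estimator $\tilde f$, using one random batch of at most $C'_{\rm Thm3}\,n\log^4(nM/(\tau\delta))$ values of $f$, such that for every $\|f\|\le1$, with probability at least $1-\delta$,*

$$
\mu\big(|f-\tilde f|>C_{\rm Thm3}\,p\big)\le\tau e^{-p}.
$$

*(ii) The same holds, for another estimator, with the conclusion $\mu(|f-\tilde f|^2)\le C_{\rm Thm3}\,\tau$.*

The batch size does not depend on $p$. This is essential, because we use values of $p$ of order $B$.

### 3.2 The Design Strategy

Set

$$
\gamma=32\,C_{\rm Thm3},\qquad C_{\rm Thm1}=300\gamma,\qquad\tau=\varepsilon^2/2500,\qquad n(f)=n(f,C_{\rm Thm1}B,2\varepsilon).
$$

We have $\cosh(t/300)-1\le(\cosh t-1)/300^2$. By Proposition 1(iii), every $f$ therefore has a subspace of codimension at most $n(f)+1$ that satisfies (3) for $\mu=\mu_f$ and the norm $\|\cdot\|/(\gamma B)$.

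To *emulate at $f$* means to apply Theorem 3 to $\gamma\Phi$ with these data, $M=\gamma B$ and failure probability $\delta/J$, and to divide the result by $\gamma$. The strategy maintains a set of candidates for $\Phi$.

1. Let $\mathcal F_J=\{f\in H:\|f\|\le B\}$.

2. For $j=J,\dots,2$, choose $f_j\in\mathcal F_j$ with the least $n(f_j)$. Emulate at $f_j$, using Theorem 3(i) with $p=2^{j+1}$, to obtain $\tilde\Phi_j$. Put
$$
\mathcal F_{j-1}=\Big\{f\in\mathcal F_j:\ \mu_{f_j}\big(|f-\tilde\Phi_j|>2^j/16\big)\le\tau e^{-2^{j+1}}\Big\}.
$$

3. Choose $f_1\in\mathcal F_1$ with the least $n(f_1)$. Emulate at $f_1$, using Theorem 3(ii), to obtain $\tilde\Phi_1$. Return any $\widehat\Phi\in\mathcal F_1$ with $\mu_{f_1}(|\widehat\Phi-\tilde\Phi_1|^2)\le\tau$.

If a required choice does not exist, the strategy returns $0$.

Each batch is designed for the *cheapest* remaining candidate. As long as $\Phi$ remains a candidate, the cost is therefore controlled by the oracle's. The cheapest candidate may be wrong. Even so, the batch halves the bound on the logarithm of the density ratio between any two surviving posteriors, outside a set of small mass.

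### 3.3 Ingredients of the Emulator

In the next two propositions, $H$ is a finite-dimensional Hilbert space and $W$ is a subspace of codimension at most $n$, with $n\ge1$. Further, $\Omega$ is a finite set, $S:H\to\mathbb R^\Omega$ is linear, and $M\ge1$.

The first result gives an approximate reproducing formula. Its bias is small in an arbitrary norm, and its kernel is small in $L^2$.

**Proposition 2.** *Let $\|\cdot\|_X$ be a norm on $\mathbb R^\Omega$ with $\|Sg\|_X\le\|g\|$ on $W$ and $\|Sf\|_X\le M\|f\|$ on $H$. Let $\mathcal W$ be a compact convex set of nonnegative measures on $\Omega$, one of which has full support. Suppose $m>0$ and $m\ge n\log(1+mM)$. Then there are $v\in\mathcal W$ of full support and functions $K_\omega:\Omega\to\mathbb R$, $\omega\in\Omega$, such that*

$$
\big\|\omega\mapsto Sf(\omega)-v(K_\omega\,Sf)\big\|_X\le13\|f\|\qquad\text{for all }f\in H,
$$

$$
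\int\|K_\omega\|_{L^2(v)}^2\,w(d\omega)\le13m\qquad\text{for all }w\in\mathcal W.
$$

The second result estimates the integrals in this formula from one common batch.

**Proposition 3.** *There is a universal constant $C_{\rm Prop3}$ with the following property. Let $q$ be a probability measure of full support on $\Omega$, and let $\sigma\ge1$. Let $\ell\ge C_{\rm Prop3}\log(2nM)$ and $1\le N\le e^\ell$ be integers. Suppose that*

$$
\|Sg\|_{L^\ell(q)}\le\sigma\|g\|\ \text{ on }W,\qquad\max|Sf|\le M\|f\|\ \text{ on }H.
$$

*Then one random batch of at most $C_{\rm Prop3}\,n\ell^3+N$ values of $Sf$ yields estimators $I_s(K)$, for all $K:\Omega\to\mathbb R$ and $s\ge2$, as follows. For each $\|f\|\le1$ there is an event $\mathcal E$ of probability at least $1-\ell e^{-\ell}$ such that, for each $K$ and $s$,*

$$
\mathbb P\Big(|I_s(K)-q(K\,Sf)|>C_{\rm Prop3}\,\sigma\|K\|_{L^2(q)}\sqrt{s/N}\ \Big|\ \mathcal E\Big)\le e^{-s}.
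$$

On a set of mass $e^{-p}$, condition (3) allows $g$ to have size $p$. Using $\sigma\approx p$ and $s\approx p$ would then require about $mp$ samples. The last ingredient removes this factor $p$. Every such set carries a measure under which $g$ *fluctuates* only by about $\sqrt p$.

**Proposition 4.** *In the setting of Theorem 3, let $p\ge2$ and $\mu(A)\ge e^{-2p}$. There is a probability measure $q_A$ with support $A$ such that, for all $g\in W$ with $\|g\|\le1$ and all $2\le s\le2p$,*

$$
|q_A(g)|\le12p,\qquad\|g-q_A(g)\|_{L^s(q_A)}\le5\sqrt{ps}.
$$

Several ideas in the proofs come from elsewhere. Proposition 2 was suggested by the trace argument of Russo and Van Roy [19] and by the joint minimax choice of a sampling law and an estimator in [9]. Proposition 3 uses a change of density in the manner of Lewis [16] and clipped means as in [4]. Decomposing a measure into tilts with small covariance is an idea of Eldan [7]. The determinant argument in the proof of Theorem 3 is standard for greedy methods and kernel bandits [6, 10]. Theorem 3(ii) is essentially known [23, 8], and we include its proof for completeness.

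## 4 Examples

The first example shows that randomization is necessary. It also shows that the benchmark can be much smaller than the predictive variance suggests.

**Example 1 (A trend with microscale roughness).** Let $\mu_0$ be uniform on $U=\{-1,1\}\times\{1,\dots,m\}$, and let $\chi(u)$ be the first coordinate. Take $k(u,u')=\frac12(\chi(u)\chi(u')+1_{u=u'})$, so that

$$
\|f\|^2=\min\Big\{2t^2+2\sum_uz(u)^2:\ f=t\chi+z\Big\}.
$$

On $W=\{g:\sum_u\chi(u)g(u)=0\}$ we have $\sum_ug(u)^2\le\|g\|^2$. Hence $\mu_\Phi(\cosh g-1)\le e^{2B}(\cosh R-1)/(2m)$ for $\|\Phi\|\le B$ and $g\in W$ with $\|g\|\le R$. By (A.1) below, $n(\Phi,R,\varepsilon)=1$ for large $m$. The cost in Theorem 1 is then polylogarithmic in $B/(\varepsilon\delta)$.

In contrast, $k_N(u,u)\ge1/2$ off any training set. Moreover, suppose that a deterministic strategy evaluates $\Phi=0$ on a set $D_N$ of $N$ points. It cannot distinguish $0$ from $g=8\varepsilon\chi1_{U\setminus D_N}$, and $\|g\|^2\le128\varepsilon^2(N+1)$. For $\varepsilon\le1/8$ and bounded $N$, as $m\to\infty$,

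$$
d_{\rm Hell}(\mu_g,\mu_0)^2\to1-\frac{\cosh4\varepsilon}{\sqrt{\cosh8\varepsilon}}>4\varepsilon^2.
$$

So for large $m$, deterministic strategies of accuracy $\varepsilon$ need $N+1>B^2/(128\varepsilon^2)$.

The second example explains why the oracle must be reliable on a ball *around* $\Phi$.

**Example 2 (A needle).** Let $\mu_0$ be uniform on $m$ points, let $k(u,u')=1_{u=u'}$, and let $\Phi=-B1_{\{x\}}$ with $B=2\log m$. For large $m$ the posterior concentrates at $x$, and any strategy needs order $m=e^{B/2}$ evaluations to find a uniformly chosen $x$. Yet the single value $\Phi(x)=-B$ identifies $\Phi$ within $\{\|f\|\le B\}$. An oracle that may exploit the exact value of the norm therefore cannot be matched.

## Appendix: Proofs of Results

The letter $C$ denotes universal constants, and $\Pi_W$ is the orthogonal projection of $H$ onto $W$. We use three classical results.

- *Minimax theorem* [20]. Let $\Psi(x,z)$ be continuous on a product of convex sets, convex in $x$ and concave in $z$, with $z$ ranging over a compact set. Then $\inf_x\max_z\Psi=\max_z\inf_x\Psi$.
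- *Weyl's inequality* [24]. If a square matrix has eigenvalues $\lambda_i$, counted with algebraic multiplicity, and singular values $s_i$, then $\prod_i(1+t|\lambda_i|)\le\prod_i(1+ts_i)$ for $t>0$.
- *Bernstein's inequality in moment form* [3, Chapter 2]. Let $Y_1,\dots,Y_N$ be i.i.d. with $|Y_i|\le\Lambda$ and $\mathbb EY_i^2\le b^2$. Then for $s\ge2$,
$$
\Big\|\frac1N\sum_iY_i-\mathbb EY_1\Big\|_{L^s(\mathbb P)}\le C\Big(b\sqrt{s/N}+\Lambda s/N\Big).
$$

**Proof of Proposition 1.** For (i), let $W$ be the common kernel of the functionals used on input $\Phi$. For $g\in W$, the runs on $\Phi$ and $\Phi+g$ are identical. The triangle inequality gives (1).

For (ii), let $\nu$ be any probability measure, let $g$ be bounded, and let $\nu'\propto e^{-g}\nu$. With $\beta=\nu(e^{-g/2})/\nu(e^{-g})^{1/2}\in(0,1]$,

$$
\begin{aligned}
d_{\rm Hell}(\nu,\nu')^2=1-\beta\le1-\beta^2&=\min_{c\in\mathbb R}\nu\big((1-ce^{-g/2})^2\big)\\
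&\le\nu\big((e^{|g|/2}-1)^2\big)\le2\nu(\cosh g-1).
\end{aligned}\tag{A.1}
$$

Let $W$ consist of the functions vanishing at the training points $u^1,\dots,u^N$. The distance from $k(\cdot,u)$ to the span of the $k(\cdot,u^i)$ is $k_N(u,u)^{1/2}$. Hence $|g(u)|\le\|g\|\,k_N(u,u)^{1/2}$ on $W$, and (A.1) gives the claim.

For (iii), put $a_\pm=\mu^y(e^{\pm g})$. Jensen's inequality gives $a_\pm\ge1$, and the triangle inequality gives

$$
1-(a_+a_-)^{-1/2}=d_{\rm Hell}(\mu_{\Phi+g},\mu_{\Phi-g})^2\le4\varepsilon^2.
$$

Therefore $a_++a_--2\le a_+a_--1\le(1-4\varepsilon^2)^{-2}-1\le16\varepsilon^2$. $\square$

**Proof of Proposition 2.**

*Step 1: a minimax problem.* Fix $w_0\in\mathcal W$ of full support, and put $\mathcal W'=(\mathcal W+w_0)/2\subseteq\mathcal W$. Let $\mathcal Y$ be the convex hull of the maps $\mathbb R^\Omega\to H$ of the form $h\mapsto\xi(h)f$, where $\|f\|\le1$ and $\|\xi\|_{X^*}\le1$. This set is compact, and for every matrix $P$ on $\mathbb R^\Omega$,

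$$
\max_{Y\in\mathcal Y}\operatorname{tr}\big((I-P)SY\big)=\|(I-P)S\|_{H\to X}.
$$

For $v\in\mathcal W'$, $Y\in\mathcal Y$ and $w\in\mathcal W$, define

$$
\Psi(P,v;Y,w)=\operatorname{tr}\big((I-P)SY\big)+\frac1m\sum_{\omega,\omega'}\frac{P_{\omega\omega'}^2\,w(\omega)}{v(\omega')}.
$$

This function is continuous, jointly convex in $(P,v)$ and affine in $(Y,w)$. We show below that each $(Y,w)$ admits $(P,v)$ with $\Psi\le12$. The minimax theorem then gives a single $(P,v)$ with $\Psi\le13$ for all $(Y,w)$.

The two terms of $\Psi$ are maximized separately, and both maxima are nonnegative. So each is at most $13$, and the proposition follows with $K_\omega(\omega')=P_{\omega\omega'}/v(\omega')$.

*Step 2: the eigenvalues of $SY$.* The nonzero eigenvalues $\lambda_i$ of $SY$ are those of $YS:H\to H$. The operator $YS$ has norm at most $M$. It differs from $YS\Pi_W$ by an operator of rank at most $n$. Also, $YS\Pi_W$ is a convex combination of operators of rank at most one and norm at most $1$, so its trace norm is at most $1$.

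The singular values of $YS$ thus satisfy $s_i\le M$ and $\sum_{i>n}s_i\le1$. By Weyl's inequality,

$$
\sum_i\log(1+m|\lambda_i|)\le n\log(1+mM)+m\le2m.
$$

Since $\log(1+t)\ge\frac12\min(t,1)$ for $t\ge0$, at most $4m$ eigenvalues have modulus greater than $1/m$. The moduli of the remaining eigenvalues sum to at most $4$.

*Step 3: the choice of $(P,v)$.* Let $E\subseteq\mathbb R^\Omega$ be the real invariant subspace of $SY$ belonging to the eigenvalues of modulus greater than $1/m$. Take $v=(w+w_0)/2$, and let $P$ be the orthogonal projection onto $E$ in $L^2(v)$.

Since $E$ is invariant, $\operatorname{tr}(PSY)=\operatorname{tr}(SY|_E)$. The first term of $\Psi$ is therefore the sum of the remaining eigenvalues, which is at most $4$. Since $w\le2v$, the double sum is at most twice the squared Hilbert–Schmidt norm of $P$ on $L^2(v)$, that is, at most $2\dim E\le8m$. Hence $\Psi\le12$. $\square$

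**Proof of Proposition 3.**

*Step 1: a clipped mean.* Let $q'$ be a probability measure, let $\|r\|_{L^\ell(q')}\le\rho$ with $\rho$ known, and let $N'\le e^\ell$. We claim that the values of $r$ at $N'$ independent samples from $q'$ give, for every $K$ and $s\ge2$, an estimator $I$ with

$$
\|I-q'(Kr)\|_{L^s(\mathbb P)}\le C\rho\,\|K\|_{L^2(q')}\sqrt{s/N'}. \tag{A.2}
$$

Let $\bar r$ be $r$ clipped to $[-e\rho,e\rho]$, and put $b=e\rho\|K\|_{L^2(q')}$. We may assume $b>0$. We have

$$
q'(|r-\bar r|^2)\le(e\rho)^{2-\ell}\rho^\ell\le e^2\rho^2/N'.
$$

So replacing $r$ by $\bar r$ changes the integral by at most $b/\sqrt{N'}$.

Next, $q'((K\bar r)^2)\le b^2$. Clipping $K\bar r$ at $\Lambda=b\sqrt{N'/s}$ changes its mean by at most $b^2/\Lambda=b\sqrt{s/N'}$. Let $I$ be the sample mean of this clipped function. Bernstein's inequality gives (A.2).

*Step 2: a sampling measure for a control variate.* Put $m=n\ell$. For $C_{\rm Prop3}$ large enough, $\ell\ge3$ and $m\ge n\log(1+mM)$. Apply Proposition 2 with $\|\cdot\|_X=\sigma^{-1}\|\cdot\|_{L^\ell(q)}$ and

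$$
\mathcal W=\{h^{\ell-2}q:\ h\ge0,\ q(h^\ell)\le1\}.
$$

The densities in $\mathcal W$ form the nonnegative part of the unit ball of the dual of $L^{\ell/2}(q)$. We obtain $v=h^{\ell-2}q$, with $h>0$, and functions $K_\omega$ such that $a(\omega)=\|K_\omega\|^2_{L^2(v)}$ satisfies $\|a\|_{L^{\ell/2}(q)}\le13m$.

Replacing $(v,K_\omega)$ by $(cv,K_\omega/c)$ with $c\ge1$ preserves both bounds of Proposition 2. We may therefore assume that $q'=h^\ell q$ is a probability measure. For every function $r$,

$$
v(K_\omega r)=q'\Big(\frac{K_\omega}h\cdot\frac rh\Big),\qquad\Big\|\frac{K_\omega}h\Big\|^2_{L^2(q')}=a(\omega),\qquad\Big\|\frac rh\Big\|_{L^\ell(q')}=\|r\|_{L^\ell(q)}.
$$

*Step 3: halving the residual.* Suppose we have $\hat f$ with $\|\hat f\|\le1$, and that $r=S(f-\hat f)$ satisfies $\|r\|_{L^\ell(q)}\le\rho$, where $\rho\ge208\sigma$. Use (A.2) with $s=\ell$ and $N'$ new samples from $q'$ to estimate each $v(K_\omega r)$ by $\tilde r(\omega)$. Then

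$$
\mathbb E\int|\tilde r(\omega)-v(K_\omega r)|^\ell\,q(d\omega)\le\Big(C\rho\sqrt{13m\ell/N'}\Big)^\ell.
$$

Take $N'$ to be a sufficiently large universal multiple of $m\ell$. This is at most $e^\ell$ if $C_{\rm Prop3}$ is large enough. By Markov's inequality, the estimation error is at most $\rho/8$ in $L^\ell(q)$, with probability at least $1-e^{-\ell}$. The bias from Proposition 2 is at most $26\sigma\le\rho/8$. On this event, $\|\tilde r-r\|_{L^\ell(q)}\le\rho/4$.

Let $\hat f'$ minimize $\|S\hat f'-S\hat f-\tilde r\|_{L^\ell(q)}$ over the unit ball. Comparison with $f$ shows that $\|S(f-\hat f')\|_{L^\ell(q)}\le\rho/2$.

*Step 4: conclusion.* Start with $\hat f=0$ and $\rho=M$, and repeat Step 3 while $\rho\ge208\sigma$. There are at most $\log_2M\le\ell$ repetitions, which use at most $Cn\ell^3$ samples in total. Let $\mathcal E$ be the event that all of them succeed. On $\mathcal E$, the final residual has $L^\ell(q)$ norm at most $208\sigma$.

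Define $I_s(K)$ as $q(K\,S\hat f)$ plus the estimator of Step 1 for $q(K\,S(f-\hat f))$, computed from $N$ new samples from $q$. The claimed bound follows from (A.2) and Markov's inequality. Neither $q$ nor $q'$ depends on $f$, so all samples can be drawn in one batch. $\square$

**Proof of Proposition 4.** For $g\in W$ with $\|g\|\le1$, condition (3) gives $\mu(e^{|g|})\le3$. Hence

$$
\Lambda(g):=\log\frac{\mu(e^g1_A)}{\mu(A)}\le\log3+2p\le3p.
$$

Let $g_A$ maximize $\Lambda(g)-12p\|g\|^2$ over the unit ball of $W$. The value at $0$ is $0$, so $\|g_A\|\le1/2$. Put $q_A\propto e^{g_A}1_A\mu$.

The maximizer is interior, so $q_A(h)=24p\langle g_A,h\rangle$ for all $h\in W$. This proves the first bound. For $h\in W$ with $\|h\|\le1/2$, maximality gives

$$
\log q_A(e^h)=\Lambda(g_A+h)-\Lambda(g_A)\le q_A(h)+12p\|h\|^2.
$$

Apply this to $h=\pm tg$, where $t=\sqrt{s/(12p)}\le1/2$. With $z=g-q_A(g)$, we get $q_A(e^{t|z|})\le2e^s$. Since $|z|^s\le(s/(et))^se^{t|z|}$, it follows that $\|z\|_{L^s(q_A)}\le2^{1/s}s/t\le5\sqrt{ps}$. $\square$

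**Proof of Theorem 3.** Put $\ell=\lceil C_*\log(nM/(\tau\delta))\rceil$ and $m=n\ell$. Every requirement on $\ell$ or $m$ below holds once $e^\ell$ exceeds a fixed power of $2n\ell M/(\tau\delta)$. All are therefore met for a sufficiently large universal $C_*$. Fix $f$ with $\|f\|\le1$.

*Step 1: part (i) for $p\le\ell$.* Apply Proposition 2 with $\Omega=U$, $Sf=f$ and

$$
\|h\|_X=\inf\{t>0:\mu(\cosh(h/t)-1)\le\tau\}.
$$

Note that $\|h\|_X\le\max|h|/\sqrt\tau$. Let $\mathcal W$ be the set of probability measures $w\le e^{2\ell}\mu$. We obtain $q\in\mathcal W$ and functions $K_u$.

The set $G=\{u:\|K_u\|^2_{L^2(q)}\le13m\}$ satisfies $\mu(G^c)<e^{-2\ell}$. Otherwise $\mu(\cdot\mid G^c)$ would belong to $\mathcal W$ and violate Proposition 2. The bias $b(u)=f(u)-q(K_uf)$ satisfies $\|b\|_X\le13$, so

$$
\mu\big(|b|>13(p+3)\big)\le\frac\tau{\cosh(p+3)-1}\le\frac\tau2e^{-p}.
$$

For $g$ in the unit ball of $W$, we have $q(|g|^\ell)\le3e^{2\ell}\ell!$. So Proposition 3 applies with $\sigma=15\ell$. Take $N=m\ell^3$ and $\tilde f(u)=I_{2\ell}(K_u)$. This uses at most $Cn\ell^4$ evaluations.

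Given $\mathcal E$, each $u\in G$ satisfies $|\tilde f(u)-q(K_uf)|\le C$, except with probability $e^{-2\ell}$. By Fubini's theorem and Markov's inequality, the exceptional points of $G$ have mass at most $e^{-3\ell/2}$, except with probability $e^{-\ell/2}$. Thus, with probability at least $1-\ell e^{-\ell}-e^{-\ell/2}\ge1-\delta$,

$$
\mu(|f-\tilde f|>Cp)\le\tfrac\tau2e^{-p}+2e^{-3\ell/2}\le\tau e^{-p}.
$$

In Steps 2 to 5 we assume $p>\ell$. Let $\mathcal A$ be the finite family of sets $A\subseteq U$ with $\mu(A)\ge e^{-2p}$, and let $q_A$ be given by Proposition 4. We estimate $f(u)-q_A(f)$ and $q_A(f)$ separately.

*Step 2: fluctuations.* Let

$$
\Omega_1=\{(A,u,u'):A\in\mathcal A,\ u,u'\in A\},\qquad S_1f(A,u,u')=f(u)-f(u').
$$

Let $Q_A$ be the measure $q_A\otimes q_A$ on $\{A\}\times A\times A$. For $g$ in the unit ball of $W$ and $2\le s\le2p$, Proposition 4 gives

$$
\|S_1g\|_{L^s(Q_A)}\le10\sqrt{ps}. \tag{A.3}
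$$

Apply Proposition 2 with $\|\cdot\|_X=(15p)^{-1}\max_A\|\cdot\|_{L^{2p}(Q_A)}$, and with $\mathcal W$ the convex hull of the $Q_A$. We obtain a mixture $q^{(1)}$ of the $Q_A$ and functions $K_{(A,u,u')}$. Put

$$
K_{A,u}=\int K_{(A,u,u')}\,q_A(du'),\qquad b_A(u)=f(u)-q_A(f)-q^{(1)}(K_{A,u}\,S_1f).
$$

Jensen's inequality gives, for every $A\in\mathcal A$,

$$
\|b_A\|_{L^{2p}(q_A)}\le195p,\qquad\int\|K_{A,u}\|^2_{L^2(q^{(1)})}\,q_A(du)\le13m.
$$

Let $G_A=\{u\in A:\|K_{A,u}\|^2_{L^2(q^{(1)})}\le26m\}$. By Markov's inequality,

$$
q_A(|b_A|>195ep)\le e^{-2p},\qquad q_A(G_A)\ge\tfrac12. \tag{A.4}
$$

*Step 3: means.* Let $a_A\in H$ represent the functional $h\mapsto q_A(h)/(12p)$. Then $\|\Pi_Wa_A\|\le1$ and $\|a_A\|\le M$. Select sets $A_1,A_2,\dots$ as follows. Given $A_1,\dots,A_t$, put $\Sigma_t=I+\sum_{i\le t}a_{A_i}\otimes a_{A_i}$. Choose any $A_{t+1}$ with $\langle a_{A_{t+1}},\Sigma_t^{-1}a_{A_{t+1}}\rangle>3$, and stop if there is none.

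Each choice multiplies $\det\Sigma_t$ by more than $4$. Suppose that $m$ choices are made. Let $\Gamma_1$ and $\Gamma_2$ be the Gram matrices of the projections of the chosen vectors onto $W$ and $W^\perp$. The diagonal entries of $\Gamma_1$ are at most $1$, and $\Gamma_2$ has rank at most $n$. Hence

$$
4^m<\det(I+\Gamma_1+\Gamma_2)\le\det(I+\Gamma_1)\det(I+\Gamma_2)\le2^m(1+mM^2)^n.
$$

This contradicts $m\ge2n\log(1+mM^2)$. The selection therefore stops at some $t<m$.

For $A\in\mathcal A$, put $\beta_A=\Sigma_t^{-1}a_A$ and $\alpha_{A,i}=\langle a_{A_i},\beta_A\rangle$. Then

$$
a_A=\beta_A+\sum_i\alpha_{A,i}a_{A_i},\qquad\|\beta_A\|^2+\sum_i\alpha_{A,i}^2=\langle a_A,\Sigma_t^{-1}a_A\rangle\le3.
$$

Pad the list to length $m$ with $A_i=U$ and $\alpha_{A,i}=0$. On $\Omega_2=\{(i,u):i\le m,\ u\in A_i\}$, define

$$
S_2f(i,u)=f(u),\qquad q^{(2)}(i,u)=q_{A_i}(u)/m,\qquad K'_A(i,u)=m\alpha_{A,i}.
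$$

We obtain

$$
|q_A(f)-q^{(2)}(K'_A\,S_2f)|\le12\sqrt3\,p,\qquad\|K'_A\|^2_{L^2(q^{(2)})}\le3m. \tag{A.5}
$$

*Step 4: sampling.* Put $\sigma=10\sqrt{p\ell}$. By (A.3), Proposition 3 applies to $(S_1,q^{(1)},W)$ with this $\sigma$. By Proposition 4, it also applies to $(S_2,q^{(2)},W')$, where

$$
W'=\{g\in W:q_{A_i}(g)=0\text{ for all }i\le m\}
$$

has codimension at most $n+m$. Run the two procedures independently, with $N=m\ell$. A value of $S_1f$ or $S_2f$ costs at most two values of $f$, so together they use one batch of at most $Cn\ell^4$ evaluations. Define

$$
\tilde f_A(u)=I^{(1)}_{2p}(K_{A,u})+I^{(2)}_{2p}(K'_A).
$$

Condition on both events $\mathcal E$. For $u\in G_A$, each of the two estimation errors is at most

$$
C\sqrt{p\ell}\,\sqrt m\,\sqrt{2p/(m\ell)}\le Cp,
$$

except with probability $e^{-2p}$. Combining this with (A.4) and (A.5) gives

$$
\mathbb E\,q_A\big(G_A\cap\{|f-\tilde f_A|>Cp\}\big)\le3e^{-2p}\qquad\text{for every }A\in\mathcal A. \tag{A.6}
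$$

*Step 5: assembling the estimates.* Start with $\nu=\mu$. While the support $A$ of $\nu$ belongs to $\mathcal A$, subtract from $\nu$ the largest multiple of $q_A|_{G_A}$ that leaves it nonnegative. Each subtraction removes a point from the support, so the process ends. It gives

$$
\mu=\sum_Ac_A\,q_A|_{G_A}+\nu,\qquad c_A\ge0,\qquad\sum_Ac_A\le2,\qquad\nu(U)<e^{-2p}.
$$

For each $u$, independently of the samples, choose the label $A$ with probability $c_Aq_A(u)1_{G_A}(u)/\mu(u)$ and set $\tilde f(u)=\tilde f_A(u)$. With the remaining probability, set $\tilde f(u)=0$. By (A.6), conditionally on the two events,

$$
\mathbb E\,\mu(|f-\tilde f|>Cp)\le7e^{-2p}.
$$

By Markov's inequality, the conclusion of (i) fails with probability at most $2\ell e^{-\ell}+7e^{-p}/\tau\le\delta$. This proves (i).

*Step 6: part (ii).* Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$, and let $P$ be the $L^2(\mu)$ projection onto $W^\perp\subseteq H$. By (3), $\|f-Pf\|_2^2\le\|\Pi_Wf\|_2^2\le2\tau$. If $W^\perp=\{0\}$, return $0$.

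Otherwise let $\phi_1,\dots,\phi_{n'}$ be an $L^2(\mu)$-orthonormal basis of $W^\perp$, and put $\varrho=\frac1{n'}\sum_i\phi_i^2$. For independent samples $X_1,\dots,X_{2n}$ from $\varrho\mu$, set

$$
\widehat Pr=\sum_i\phi_i\,\frac1{2n}\sum_{l=1}^{2n}\frac{\phi_i(X_l)\,r(X_l)}{\varrho(X_l)}.
$$

This is unbiased for $Pr$, and $\mathbb E\|\widehat Pr-Pr\|_2^2\le\frac12\|r\|_2^2$. Iterate $h_{t+1}=h_t+\widehat P(f-h_t)$ from $h_0=0$, with new samples each time. Then

$$
\mathbb E\|f-h_{t+1}\|_2^2\le2\tau+\tfrac12\mathbb E\|f-h_t\|_2^2,
$$

so $\mathbb E\|f-h_\ell\|_2^2\le4\tau+2^{-\ell}M^2\le5\tau$.

Make $\ell$ independent copies of $h_\ell$. By Markov's and Hoeffding's inequalities, more than half of them lie within $\sqrt{20\tau}$ of $f$, with probability at least $1-e^{-\ell/8}\ge1-\delta$. Return a copy that lies within $2\sqrt{20\tau}$ of more than half of the copies, or $0$ if there is none. On that event its squared error is at most $180\tau$. All $2n\ell^2$ points can be drawn in one batch. $\square$

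**Proof of Theorem 1.**

*Step 1: reduction to finite $U$.* Put $R=C_{\rm Thm1}B$ and let $\eta>0$. Since $H$ is separable, there are finitely many disjoint measurable sets $U_i$ of positive prior mass, with total mass at least $1-\eta$, such that $\|k(\cdot,u)-k(\cdot,u')\|\le\eta$ for $u,u'\in U_i$.

Pick $u_i\in U_i$ and give it a prior weight proportional to $\mu_0(U_i)$. Let $H'$ be the span of the $k(\cdot,u_i)$. Identify each posterior of this finite problem with a measure $\mu'_f$ on $U$, by spreading the mass of $u_i$ according to $\mu_0(\cdot\mid U_i)$. This identification preserves Hellinger distances.

For $\|f\|\le B'=B+R$, we have $Z_f\ge e^{-B'}$ and

$$
\Big\|e^{-f}-\sum_ie^{-f(u_i)}1_{U_i}\Big\|_{L^1(\mu_0)}\le e^{B'}(B'+1)\eta.
$$

So for small $\eta$, we have $d_{\rm Hell}(\mu'_f,\mu_f)\le\varepsilon/4$ for all such $f$. In particular $n$ is finite, since the functions vanishing at all $u_i$ satisfy (1).

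The projection $\Phi'$ of $\Phi$ onto $H'$ has norm at most $B$ and agrees with $\Phi$ at the $u_i$. If $W$ satisfies (1), then $W\cap H'$ satisfies (1) for $\Phi'$ in the finite problem, with $2\varepsilon$ in place of $\varepsilon$. Thus $n(\Phi')\le n$, in the notation of subsection 3.2.

It now suffices to reach accuracy $\varepsilon/2$ in the finite problem. We drop the primes and run the strategy of subsection 3.2. For fixed $\Phi$ it has finitely many possible runs, so its choices raise no measurability issues.

*Step 2: survival and cost.* Suppose $\Phi\in\mathcal F_j$, and condition on the earlier batches. Since $C_{\rm Thm3}2^{j+1}/\gamma=2^j/16$ and $C_{\rm Thm3}/\gamma^2\le1$, Theorem 3 shows that $\Phi$ passes the next test with probability at least $1-\delta/J$. Hence $\Phi$ passes all $J$ tests with probability at least $1-\delta$. We work on this event from now on.

Every required choice then exists, and $n(f_j)\le n(\Phi)\le n$. Each batch has size at most

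$$
C'_{\rm Thm3}(n+1)\log^4\frac{(n+1)\gamma BJ}{\tau\delta}\le Cn\log^4\frac{nB}{\varepsilon\delta}.
$$

This proves (ii).

*Step 3: contraction.* Put $\eta_J=0$ and $\eta_{j-1}=\eta_j+2\tau e^{-2^j}$ for $j\ge2$. Then $\eta_j\le\tau$ for all $j\ge1$. We claim that

$$
\mu_f(A)\le e^{2^j}\mu_{f'}(A)+\eta_j\qquad\text{for all }f,f'\in\mathcal F_j\text{ and }A\subseteq U. \tag{A.7}
$$

For $j=J$ this holds because $d\mu_f/d\mu_{f'}\le e^{4B}$ and $2^J\ge4B$.

Assume (A.7) for some $j\ge2$, write $t=2^j$, and let $f,f'\in\mathcal F_{j-1}$. The set $E=\{|f-f'|>t/8\}$ satisfies $\mu_{f_j}(E)\le2\tau e^{-2t}$. Applying (A.7) to the pairs $(f,f_j)$ and $(f',f_j)$ gives

$$
\mu_f(E),\ \mu_{f'}(E)\le2\tau e^{-t}+\eta_j=\eta_{j-1}\le\tfrac12.
$$

It follows that $Z_{f'}\le2\mu_0(e^{-f'}1_{E^c})\le2e^{t/8}Z_f$. On $E^c$ we therefore have $d\mu_f/d\mu_{f'}\le2e^{t/4}\le e^{t/2}$, since $t\ge4$. This proves (A.7) for $j-1$.

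*Step 4: the last batch.* Put $h=\widehat\Phi-\Phi$, so that $\mu_{f_1}(h^2)\le4\tau$. Integrate (A.7), with $j=1$, over the level sets of $\min(h^2,1)$. This gives

$$
\mu_\Phi(\min(h^2,1)),\ \mu_{\widehat\Phi}(\min(h^2,1))\le(4e^2+1)\tau\le\kappa:=31\tau.
$$

Let $\nu$ and $\hat\nu$ be $\mu_\Phi$ and $\mu_{\widehat\Phi}$ conditioned on $\{|h|\le1\}$. Each conditioning removes mass at most $\kappa\le1/2$, and so moves the measure by at most $\sqrt\kappa$ in Hellinger distance.

We have $\hat\nu\propto e^{-h}\nu$, and $(e^{|h|/2}-1)^2\le h^2/2$ where $|h|\le1$. By (A.1), $d_{\rm Hell}(\nu,\hat\nu)^2\le\nu(h^2)/2\le\kappa$. Therefore

$$
d_{\rm Hell}(\mu_{\widehat\Phi},\mu_\Phi)\le3\sqrt{31\tau}\le\varepsilon/2.
$$

Together with Step 1, this proves (i). $\square$

**Proof of Theorem 2.**

*Step 1: the family.* Let $\mu_0$ be uniform on $U=\{1,\dots,T\}^T$. Put

$$
\rho=4C_{\rm Thm1}\sqrt T,\qquad\lambda=2\rho^T\log(256\,T^T),\qquad B=\lambda\sqrt T.
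$$

The stated bounds on $B$ hold. For a word $v$ of length $j\in\{1,\dots,T\}$, let $\phi_v$ equal $\rho^{-j}$ on the points that begin with $v$, and $0$ elsewhere. Set $k(u,u')=\sum_v\phi_v(u)\phi_v(u')$. Then $k(u,u)\le1$ and $\|\sum_v\theta_v\phi_v\|^2\le\sum_v\theta_v^2$. The family is

$$
\Phi_x=-\lambda\sum_{j=1}^T\phi_{(x_1,\dots,x_j)},\qquad x\in U.
$$

Its members have norm at most $B$.

*Step 2: the oracle.* For each $j,i\le T$, select one point beginning with $(x_1,\dots,x_{j-1},i)$. These are at most $T^2$ points, and they include $x$. Let $g$ vanish on them, with $\|g\|\le R=C_{\rm Thm1}B$.

Suppose that $u$ first differs from $x$ in position $j$. Some selected point $u'$ shares its first $j$ coordinates with $u$, so

$$
|g(u)|\le R\,\|k(\cdot,u)-k(\cdot,u')\|\le2R\rho^{-j-1}=\tfrac12\lambda\rho^{-j}.
$$

Also $\Phi_x(u)-\Phi_x(x)\ge\lambda\rho^{-j}$. Hence $\mu_{\Phi_x+g}$ gives $U\setminus\{x\}$ mass at most $T^Te^{-\lambda\rho^{-T}/2}=1/256$. It therefore lies within Hellinger distance $1/16$ of the point mass at $x$. This also holds for $g=0$, which proves (i).

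*Step 3: the lower bound.* An output of accuracy $1/8$ gives $x$ mass greater than $1/2$. Stop the strategy after $N$ evaluations, and regard the most probable point of its output as an additional batch, numbered $r+1$. Let $x$ be uniform, condition on the random numbers of the strategy, and put $s=\lfloor T/(r+1)\rfloor$. We may assume $s\ge1$.

Call batch $i$ *lucky* if one of its points agrees with $x$ in the first $is$ coordinates. The value $\Phi_x(u)$ depends only on the length of the common prefix of $u$ and $x$. By induction, the event that no batch before $i$ is lucky is determined by the first $(i-1)s$ coordinates of $x$. On that event, so is batch $i$.

The next $s$ coordinates of $x$ are uniform and independent of the earlier ones. So batch $i$ is the first lucky batch with probability at most $NT^{-s}$. Success requires a lucky batch, and hence $(r+1)NT^{-s}\ge1/2$. This proves (ii). $\square$
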